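# Stale Subgradients and the Polyak Stepsize Violation Detector: $O(I+n)$ Calls Suffice, but Only with Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak Stepsize Violation Detector (PSVD) of Liu, Bragin, Chen and Guan raises the level value of the Polyak stepsize once a linear system built from subgradients becomes infeasible. For a sum of $I$ convex functions on $\mathbb R^n$, the system may reuse stale component subgradients. We ask how much this reuse can save. With exact subgradients, a generic polyhedral instance requires $I(n+1)$ component evaluations before the detector can fire. We give a randomized procedure that needs only $O(I+n+\kappa^2\ln 2\kappa)$ evaluations in expectation, where $\kappa$ is a condition number that it does not need to know. This is optimal whenever $\kappa^2\ln 2\kappa=O(I+n)$. We also prove that every deterministic method needs $I\min\{n,\kappa\sqrt n\}$ evaluations, up to logarithmic factors, even when started at the minimizer. For $\kappa$ near $\sqrt n$, stale subgradients therefore save a factor of order $\min\{I,n\}$ with randomization, and at most a polylogarithmic factor without it.

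**Keywords:** non-smooth convex optimization; Polyak stepsize; level adjustment; incremental subgradients; oracle complexity

## 1 Introduction

We study the additive problem
$$\min_{x\in\mathbb R^n}\ f(x):=\frac1I\sum_{i=1}^I f_i(x),\tag{1}$$
whose optimal value is written $f^\star$. All norms are Euclidean.

**Assumption 1.1.** Each $f_i$ is convex and $C$-Lipschitz, with $C$ known. The set of minimizers of $f$ is nonempty and bounded.

A *call* selects an index $i$ and a point $y$. It returns $f_i(y)$ and $g_i(y)$, where $g_i$ is a fixed selection of subgradients. The call provides a *cut* of $f_i$, namely the affine minorant $x\mapsto f_i(y)+g_i(y)^\top(x-y)$.

The Polyak stepsize [2] involves $f^\star$, which in practice is replaced by a level value $\bar f$. The level can be adjusted by monitoring path lengths [3] or by solving a feasibility problem [4]. The PSVD [1] is a linear feasibility problem of this kind, and it has since been used in distributed optimization [5].

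For problem (1), the method of [1, Section 3.2.1] averages one stored cut per component into an affine function $h^k$. Most of these cuts may be stale. With $F^k=h^k(x^k)>\bar f$, the stepsize is $\gamma(F^k-\bar f)/\|\nabla h^k\|^2$. The row appended to the PSVD can be written as
$$h^k(x)\le\theta\bar f+(1-\theta)F^k,\qquad \theta=\gamma/\bar\gamma\in(0,1).\tag{2}$$
The level is raised when the rows have no common solution in $\mathbb R^n$. Infeasibility proves a lower bound on $f^\star$ without any bound on the location of a minimizer.

The experiments in [1] indicate that stale cuts reduce the number of passes over the components, but no bound is given. This suggests the question studied here: **how many calls are needed before the detector can fire?**

Two lines of earlier work are closest. The first concerns certificates. Accuracy certificates [6, 7] combine cuts into a lower bound, and they absorb a small residual slope through a bounded domain or a regularizer. The PSVD requires the slope to vanish exactly. Exact dual solutions of linear programs can be found with $O(n^2\log(n/\delta))$ separation queries, where $\delta$ is a condition measure [8]. For problem (1), each such query costs $I$ calls.

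The second line concerns sums. For separable programs with $I$ blocks, the Frank–Wolfe approach of [9] was improved in [10] to $O(\epsilon^{-2}+I\epsilon^{-2/3})$ calls. That method leaves a constraint violation $\epsilon$, which is again a residual slope. Woodworth and Srebro [11] separate deterministic from randomized minimization of sums by a factor of up to $\sqrt I$. Their adversary uses directions orthogonal to all previous queries, so the dimension must exceed the number of calls.

Two difficulties remain. Exact cancellation requires cuts whose slopes vary in all $n$ directions, and a pass over the components for each direction costs $In$ calls. A lower bound near $In$, on the other hand, must hold when the calls far outnumber the dimensions.

Our contributions are the following.

1. We show that $O(I+n+\kappa^2\ln2\kappa)$ calls suffice in expectation (Theorem 2.3). The key step finds the required variation in all $n$ directions with fewer than $2I+4n$ calls.
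2. We show that on generic polyhedral instances every method needs $I+n$ calls, and a PSVD with exact subgradients needs $I(n+1)$ (Proposition 3.1).
3. We prove that every deterministic method needs $\Omega\big(I\min\{n/\log^4n,\ \kappa\sqrt n/\log^2n\}\big)$ calls (Theorem 3.2).

We know of no earlier method that is guaranteed to prove a lower bound on all of $\mathbb R^n$ with $o(In)$ calls.

Section 2 presents and analyzes the randomized procedure. Section 3 proves the lower bounds. Section 4 gives two applications, and Section 5 discusses limitations and open questions.

## 2 Level Adjustment with Randomized Refreshing of Subgradients

Subsection 2.1 reformulates detection and states the algorithm. Subsection 2.2 explains the idea, and Subsection 2.3 contains the proof.

### 2.1 The Detector and the Certified Bound

Let $\check f_i$ be the maximum of the cuts of $f_i$ collected so far, with $\check f_i=-\infty$ if there are none. Define the *certified bound*
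$$\underline f=\inf_{x\in\mathbb R^n}\check f(x),\qquad \check f=\frac1I\sum_i\check f_i .$$
Clearly $\underline f\le f^\star$. No larger bound follows from the answers alone, because the functions $\check f_i$ would have given the same answers.

**Lemma 2.1.** *An infeasible PSVD problem with level $\bar f$ can be formed from the collected cuts if and only if $\underline f>\bar f$. In that case $n+1$ rows suffice. Moreover, if $\underline f$ is finite, there are convex combinations $\hat h_i$ of the cuts of $f_i$, using at most $I+n$ cuts in total, with $\frac1I\sum_i\hat h_i\equiv\underline f$.*

*Proof.* If the rows (2) are infeasible, then every $x$ satisfies $\check f(x)>\theta\bar f+(1-\theta)\min_kF^k$. Hence $\underline f>\bar f$.

Now let $\underline f$ be finite. The linear program that minimizes $\check f$ has a solution $\hat x$. Its dual has one nonnegative weight per cut and $I+n$ equations: the weights of each component sum to one, and the weighted slopes sum to zero. A basic optimal dual solution gives the $\hat h_i$. This is the Shapley–Folkman count [12].

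For each $i$, divide $[0,1)$ into intervals whose lengths are the positive weights of component $i$. There are at most $n$ breakpoints in total. Each cell of the common refinement selects one cut per component, and thus an average $h^k$. These at most $n+1$ functions have a positive convex combination identically equal to $\underline f$. Since $h^k(\hat x)\le\underline f$ for every $k$, equality holds for every $k$.

Take $x^k=\hat x$. If $\underline f>\bar f$, the rows (2) require $h^k(x)<\underline f$ for all $k$, which is impossible. ∎

The task is therefore to make $\underline f$ large with few calls. Polyak steps alone need not accomplish this.

**Proposition 2.2.** *Let $I=1$, $f(x)=|x_1|+\sqrt{1+x_2^2}-1$, $\gamma=\frac12$, $\bar\gamma=1$ and $\bar f=-\frac12$. If the Polyak iteration starts in the region $0.1\le|x_1|\le0.25$, $0<x_2\le0.1$, then the PSVD problem stays feasible forever, and $f(x^k)\ge f^\star+0.1$ for all $k$.*

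*Proof.* In this region the stepsize satisfies $(|x_1|+0.5)/2.02\le s\le(|x_1|+0.505)/2$. The next point has
$$|x_1^+|=s-|x_1|\in[0.12,0.21],\qquad x_2^+=x_2\Big(1-\frac{s}{\sqrt{1+x_2^2}}\Big)\in(0,x_2).$$
So the region is invariant, and every subgradient has a positive second coordinate. Any finite set of rows is then satisfied by $(0,-M)$ for large $M$. Finally, $f^\star=0$. ∎

Thus Lemma 2.5 and Theorem 2.6 of [1] need an additional hypothesis. Their proof uses one point that is feasible for all the finite systems, and on $\mathbb R^n$ such a point need not exist. We do not use those two results.

**Algorithm 2.1: Randomized Refreshing**

The input is a point $x^0$ and a tolerance $\varsigma>0$. Attempt $j=0,1,\dots$ uses the number $K>1$ defined by $K^2\ln2K=2^j(I+n)$. Within an attempt, lengths are measured in units of $K\varsigma/(4C)$ and values in units of $K\varsigma/4$. Then $C=1$ and $\varsigma=4\delta$, where $\delta=1/K$. Set
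$$q=\frac1{16(I+2n)\sqrt n},\qquad \beta=\frac{4K^2}q,\qquad \sigma=\frac q{2\beta},\qquad \tau=\frac{q\delta}3,\qquad \varepsilon=\frac{\tau\sigma}{4nI},$$
$$T=12I+18K\sqrt I+288K^2\ln(1+4/\varepsilon).$$

**Step 1 (Centering).** Starting from $x^0$, take $M=\lceil64K^2\rceil$ projected subgradient steps in the ball of radius $\frac12$ about $x^0$. Use independent uniform components and stepsize $1/(2\sqrt M)$. Let $z$ be the average of the query points, and call every component at $z$. Translate so that $z=0$ and $f_i(0)=0$ for all $i$. From now on, identify a cut $g^\top x+b$ with the pair $(g,b)$.

**Step 2 (Probing).** Set $H=\frac{q^2}2\mathrm{Id}$. For $i=1,\dots,I$, repeat the following *trial* until it fails.

- Draw $\xi$ uniformly from the unit sphere, set $u=H^{-1/2}\xi$, and call component $i$ at $u$ and at $-u$.
- The trial succeeds if $f_i(u)+f_i(-u)>\delta$. In that case, record $d=g_i(u)-g_i(-u)$ and replace $H$ by $H+\beta^2dd^\top$.

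Afterwards, average the slopes of the probing cuts within each component, and then over the components. Call the result $g^{\rm p}$, and set $g^\circ=-\tau g^{\rm p}/(1-\tau)$.

**Step 3 (Shuffled pass).** Draw a uniform permutation $\pi$ and set $y^1=0$. For $k=1,\dots,I$, let $h_{\pi(k)}$ be the cut of $f_{\pi(k)}$ at $y^k$, and let $y^{k+1}$ be the projection of $y^k-g_{\pi(k)}(y^k)/\sqrt I$ onto the unit ball.

**Step 4 (Balancing).** For the current $h_i$, write
$$h=(g,b)=\frac1I\sum_ih_i,\qquad v=g^\circ-g,\qquad t=\max\{0,-2\delta-b\},\qquad D=\|(v,t)\|.$$
While $D>\varepsilon$, and at most $8T$ times, draw $i$ uniformly, obtain its cut $h'$ at $y=v/\max\{\|v\|,t\}$, and update
$$h_i\leftarrow h_i+\alpha(h'-h_i),\qquad\alpha=\min\{1,I\delta D/24\}.$$

**Step 5 (Detection).** Compute $\underline f$ by linear programming. If $\underline f\ge f(z)-\varsigma$, return $z$ and $\underline f$. Otherwise, begin the next attempt.

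**Theorem 2.3.** *Suppose that $\{x:f(x)\le f^\star+\varsigma\}$ lies within distance $R$ of $x^0$, and let $\kappa=CR/\varsigma$. Algorithm 2.1 returns $z$ and $\underline f$ with*
$$f(z)-\varsigma\le\underline f\le f^\star$$
*after an expected number of $O(I+n+\kappa^2\ln2\kappa)$ calls. The implied constant is absolute.*

Note that $\kappa\ge1$, because the sublevel set contains a ball of radius $\varsigma/C$. By Lemma 2.1, the collected cuts trigger the PSVD for every level $\bar f<f^\star-\varsigma$.

### 2.2 Intuitive Explanation

Steps 3 and 4 make the average slope very small, but never exactly zero. To remove the remainder, we need the freedom to move this slope slightly in any direction. Each recorded vector $d$ provides one such direction, since weight can be shifted between two cuts of the same component.

The ellipsoid $\{u:u^\top Hu\le1\}$ is long in the directions that are still missing. Testing every component along every axis would cost $In$ calls. However, $f_i(u)+f_i(-u)$ is convex and even in $u$. If it is small at one random boundary point, then it is very likely small on a whole scaled copy of the ellipsoid. One failure therefore retires a component permanently, while each success shrinks the ellipsoid sharply. The costs $I$ and $n$ add.

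Several ingredients are known. Counting the successes is a determinant argument of the kind used for linear bandits [13]. Step 3 resembles dual methods for online allocation in random order [14]. Step 4 is a block-coordinate Frank–Wolfe method [15], and its linear rate comes from an interior-point condition, as in [16]. Following a stochastic dual phase by block Frank–Wolfe steps was proposed in [10].

### 2.3 Complexity Proof

We use the normalization of Step 1. A cut at $y$ then satisfies $\|g\|\le1$ and $-2\|y\|\le b\le0$. Call an attempt *centered* if
$$f^\star\ge-\delta\qquad\text{and}\qquad f(y)\ge\delta\ \text{ whenever }\|y\|=1.\tag{3}$$
The next three lemmas are conditional on the outcome of Step 1.

**Lemma 2.4.** *Step 2 always makes fewer than $2I+4n$ calls. In a centered attempt, the following holds with probability at least $15/16$. For every $e$ with $\|e\|\le\varepsilon/\tau$, there are convex combinations $p_i$ of the probing cuts of $f_i$ such that $\frac1I\sum_ip_i$ has slope $g^{\rm p}+e$ and intercept at least $-3/q$.*

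*Proof.* **Number of trials.** Write $\psi_i(u)=f_i(u)+f_i(-u)$. At a success, convexity gives $d^\top u\ge\psi_i(u)>\delta$. Since $u^\top Hu=1$, we have $d^\top H^{-1}d>\delta^2$. So $\det H$ grows by a factor exceeding $1+\lambda$, where $\lambda=\beta^2\delta^2=16K^2/q^2$.

Suppose there were $2n$ successes. Using $\|d\|\le2$ and $\det H\le(\operatorname{tr}H/n)^n$, we would get
$$(1+\lambda)^{2n}\le(1+16\beta^2/q^2)^n=(1+\lambda^2)^n,$$
which is false. Hence there are fewer than $2n$ successes and fewer than $I+2n$ trials.

**Information in a failure.** Before a trial, consider the closed, convex, symmetric set $Z=\{\xi:\psi_i(H^{-1/2}\xi)\le\delta\}$. If $Z$ misses a point of norm at most $q$, then separation and symmetry place $Z$ in a slab $|w^\top\xi|\le q$ with $\|w\|=1$. A uniform unit vector lies in this slab with probability at most $q\sqrt n$.

Take a union bound over the trials. With probability at least $15/16$, every component fails at a time when $\psi_i\le\delta$ on $\{y:y^\top Hy\le q^2\}$. The matrix $H$ only increases, so all these inequalities hold for the final $H$.

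Averaging over $i$ gives $f(y)+f(-y)\le\delta$ on the final ellipsoid. By (3), this ellipsoid contains no unit vector. Therefore $H\succeq q^2\mathrm{Id}$, and the recorded vectors satisfy $\sum_ld_ld_l^\top\succeq\sigma^2\mathrm{Id}$.

**Shifting weights.** We can now write $e=\frac1I\sum_l\lambda_ld_l$ with $|\lambda_l|\le I\|e\|/\sigma\le1/(4n)$. Each component has at most $4n$ probing cuts, so their uniform weights are at least $1/(4n)$. In success $l$, move weight $\lambda_l$ from the cut at $-u$ to the cut at $u$. The weights remain nonnegative, and the average slope becomes $g^{\rm p}+e$. All probes satisfy $\|u\|\le\sqrt2/q$, which gives the bound on the intercept. ∎

**Lemma 2.5.** *In a centered attempt, the average cut $(g,b)$ after Step 3 satisfies $\mathbb E[\|g\|+|b|]\le\delta+3/\sqrt I$.*

*Proof.* Telescoping squared distances gives $\frac1I\sum_kg_{\pi(k)}(y^k)^\top(y^k-y)\le1/\sqrt I$ for all $\|y\|\le1$. Minimizing the average cut over the unit ball, we obtain
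$$b-\|g\|\ge\frac1I\sum_kf_{\pi(k)}(y^k)-\frac1{\sqrt I}.\tag{4}$$

Fix $k$, and put $m=I-k+1$ and $p=m/I$. Let $\chi_i$ indicate that component $i$ is unused before step $k$. Set $\bar y=\mathbb Ey^k$ and $\bar y_i=\mathbb E[\chi_iy^k]/p$. By Jensen's inequality,
$$\mathbb Ef_{\pi(k)}(y^k)=\frac1m\sum_i\mathbb E[\chi_if_i(y^k)]\ge\frac1I\sum_if_i(\bar y_i)\ge f(\bar y)-\frac1I\sum_i\|\bar y_i-\bar y\|.$$

The covariance matrix of $(\chi_i)$ has norm $p(I-m)/(I-1)\le p$, and it is zero if $I=1$. By Cauchy–Schwarz, every scalar random variable $\phi$ therefore satisfies $\sum_i(\mathbb E[(\chi_i-p)\phi])^2\le p\,\mathbb E\phi^2$. Applying this to each coordinate of $y^k$ gives $\sum_i\|\bar y_i-\bar y\|^2\le1/p=I/m$.

Thus $\mathbb Ef_{\pi(k)}(y^k)\ge-\delta-1/\sqrt m$. Substitute this into (4), and use $b\le0$ and $\sum_{m\le I}m^{-1/2}\le2\sqrt I$. ∎

**Lemma 2.6.** *In a centered attempt, whatever the outcome of Step 2, Step 4 reaches $D\le\varepsilon$ with probability at least $7/8$.*

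*Proof.* The number $D$ is the distance from $h$ to the ray $\{g^\circ\}\times[-2\delta,\infty)$, and the nearest point of this ray is $h+(v,t)$. Also, $\|g^\circ\|\le\delta/2$.

Put $r=\max\{\|v\|,t\}\ge D/\sqrt2$. Given the past, the mean $(\hat g,\hat b)$ of $h'$ is a cut of $f$ at $y=v/r$. Hence $\hat g^\top y+\hat b=f(y)$ and $\hat b\le0$. Using $t(b+t)=-2\delta t$, we get
$$\begin{aligned}\mathbb E\,(v,t)^\top(h'-h_i)&=D^2+v^\top(\hat g-g^\circ)+t(\hat b+2\delta)\\&=D^2+(r-t)\,\hat g^\top y+t\,(f(y)+2\delta)-v^\top g^\circ\\&\ge r\delta/2\ \ge\ \delta D/3 .\end{aligned}$$
Here (3) is used twice. We always have $f(y)+2\delta\ge\delta$. If $r>t$, then $\|y\|=1$, and so $\hat g^\top y\ge f(y)\ge\delta$.

All cuts in Steps 3 and 4 are taken in the unit ball, so $\|h'-h_i\|^2\le8$. The next distance $D_+$ therefore satisfies
$$\mathbb ED_+^2\le D^2-\frac{2\alpha\delta D}{3I}+\frac{8\alpha^2}{I^2}\le D^2-\frac{\alpha\delta D}{3I}.$$
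Since $D_+\le(D_+^2+D^2)/(2D)$, it follows that
$$\mathbb ED_+\le D-\min\Big\{\frac1{6IK},\ \frac D{144K^2}\Big\}.$$

The function $\Phi(D)=6IKD+288K^2\ln(1+D/\varepsilon)$ is nonnegative and concave. For $D>\varepsilon$, it has $\Phi'(D)\ge6IK+144K^2/D$. Hence $\mathbb E\Phi(D_+)\le\Phi(D)-1$.

Without the cutoff, the expected number of iterations is thus at most $\mathbb E\Phi(D_0)$. We have $D_0\le\|g\|+|b|+\delta/2\le4$, so Lemma 2.5 gives $\mathbb E\Phi(D_0)\le T$. Markov's inequality finishes the argument. ∎

*Proof of Theorem 2.3.* Consider an attempt with $K\ge8\kappa$. In its units, $R\le\frac12$. The usual telescoping bound for Step 1 gives $\mathbb Ef(z)-f^\star\le1/(2\sqrt M)\le\delta/16$. So $f(z)\le f^\star+\delta$ with probability at least $15/16$. A point at distance $1$ from $z$ is at distance at least $R$ from $x^0$, so by continuity its value is at least $f^\star+4\delta$. On this event the attempt is centered.

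With probability at least $3/4$, the attempt is centered and the conclusions of Lemmas 2.4 and 2.6 both hold. Apply Lemma 2.4 with $e=(1-\tau)v/\tau$, where $v$ is the final residual. The function $\frac1I\sum_i[(1-\tau)h_i+\tau p_i]$ minorizes $\check f$, and its slope is
$$(1-\tau)g+\tau g^{\rm p}+(1-\tau)v=0.$$
Its intercept is at least $-(2\delta+\varepsilon)-3\tau/q\ge-4\delta$. Hence Step 5 stops.

It remains to count the calls. The number $1/\varepsilon$ is polynomial in $I$, $n$ and $K$, and $K^2\ln(I+n)\le K^2\ln K^2+I+n$. So attempt $j$ always costs
$$O(I+n+K^2\ln2K)=O(2^j(I+n))$$
calls. Let $j_0$ be the first attempt with $K\ge8\kappa$. Then $2^{j_0}(I+n)=O(I+n+\kappa^2\ln2\kappa)$, and attempt $j_0+l$ takes place with probability at most $4^{-l}$. Summing the two geometric series proves the bound. ∎

**Corollary 2.7.** *Start from $x^0$ and $\bar f_0<f^\star$. While $\Delta_j=f(x^j)-\bar f_j>0$, run Algorithm 2.1 from $x^j$ with $\varsigma=\Delta_j/2$, and set $x^{j+1}=z$ and $\bar f_{j+1}=\max\{\bar f_j,\underline f\}$. Almost surely every run terminates, $\bar f_j\le f^\star$, and $\Delta_j\le2^{-j}\Delta_0$. If $f(x)\ge f^\star+(C/\kappa)\|x-x^\star\|$ for all $x$, each run takes $O(I+n+\kappa^2\ln2\kappa)$ calls in expectation.*

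*Proof.* Under Assumption 1.1 all sublevel sets are bounded, so Theorem 2.3 applies to each run. Under the growth condition, we may take $R=\kappa(\Delta_j+\varsigma)/C=3\kappa\varsigma/C$. ∎

## 3 Lower Bounds on the Number of Calls

Let $\mathcal F(I,n,\kappa)$ be the class of instances of (1) that satisfy Assumption 1.1 and
$$f(x)\ge f(0)+(C/\kappa)\|x\|\quad\text{for all }x.$$
With $x^0=0$, Theorem 2.3 applies to this class with the same $\kappa$ for every $\varsigma$. The bounds below concern the weaker goal $\underline f>-\infty$. By Lemma 2.1, they hold for every level value and every way of assembling the PSVD.

**Proposition 3.1.** *Let $\varphi_1,\dots,\varphi_I$ be convex functions whose oracles return subgradients from a finite set. For almost every $a\in\mathbb R^n$, the instance $f_i=\varphi_i+a^\top x$ has two properties. Any method needs $I+n$ calls to obtain $\underline f>-\infty$. A PSVD with exact subgradients of $f$ needs $I(n+1)$ calls to become infeasible.*

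*Proof.* Let $\Gamma_i$ be the set of returned subgradients of $\varphi_i$. A finite bound requires $-a\in\frac1I\sum_i\operatorname{conv}\Gamma_i$. With fewer than $I+n$ calls, this set is empty or has dimension less than $n$. There are only finitely many such sets, so their union has measure zero.

For exact subgradients, Farkas' lemma requires $-a$ to lie in the convex hull of the returned subgradients of $\frac1I\sum_i\varphi_i$. The same argument shows that $n+1$ distinct subgradients are needed. ∎

If each $\varphi_i$ is a polyhedral norm close to the Euclidean norm and $a$ is small, the instance belongs to $\mathcal F(I,n,2)$. Hence Theorem 2.3 is optimal when $\kappa\ge2$ and $\kappa^2\ln2\kappa=O(I+n)$.

**Theorem 3.2.** *Let $n\ge2$, $\kappa\ge4$, and*
$$Q=\min\Big\{\frac n{(\log_2n)^4},\ \frac{\kappa\sqrt n}{(\log_2n)^2}\Big\}.$$
*For every deterministic method, there is an instance in $\mathcal F(I,n,\kappa)$ on which $\underline f=-\infty$ until at least $2^{-18}IQ$ calls have been made.*

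The instance will be $f_i(x)=a^\top x+\operatorname{dist}(x,N_i)$, where the $N_i$ are subspaces. The adversary keeps all returned slopes in $a+S$, for a slowly growing subspace $S$ that does not contain $a$. This forces it to enlarge the $N_i$. The main task is to keep every direction away from the $N_i$ on average, so that $f$ retains its growth.

We group the calls into rounds, as in [11]. The subspace $S$ is enlarged by maximizing a sum of log-determinants, in the spirit of Forster's transform [17]. The enlargements follow the binary indexing of [18].

### 3.1 Choosing the Revealed Subspaces

Write $P_X$ for the orthogonal projection onto a subspace $X$. For subspaces $Y$ and $N$ and a unit vector $v\perp Y$, define
$$c(v;Y,N)=\min\{\|v+y\|^2:\ y\in Y,\ v+y\perp N\}\in[1,\infty].$$
This measures the correction from $Y$ that is needed to make $v$ orthogonal to $N$.

**Lemma 3.3.** *Let $Y\perp V$ be subspaces, and let $\mathcal G\subseteq\{1,\dots,I\}$. For $i\in\mathcal G$, let $N_i'\subseteq N_i$ be subspaces with $\dim N_i-\dim N_i'\le r$, where $r\ge1$. Suppose that*
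$$\sum_{i\in\mathcal G}\ln c(v;Y,N_i')\le\eta I\quad\text{for all unit }v\in V.$$
*Let $2r+2\le m<\dim V$ and $0\ne a'\in V$. Then there is an $m$-dimensional subspace $B\subset V$ with $a'\notin B$ such that*
$$\sum_{i\in\mathcal G}\ln c(v;Y\oplus B,N_i)\le\Big(\eta+\frac{5r}m\Big)I\quad\text{for all unit }v\in V\cap B^\perp.$$

*Proof.* Let the columns of $A_i$ be a basis of $P_{Y\oplus V}N_i$. For $B\subseteq V$, put
$$\Omega_i(B)=\det(A_i^\top P_{Y\oplus B}A_i),\qquad\Psi(B)=\sum_{i\in\mathcal G}\ln\Omega_i(B),$$
where an empty determinant equals $1$. The value $\Psi(V)$ is finite.

Suppose that $\Omega_i(B)>0$. The rank-one determinant formula and the formula for a least-norm solution give
$$\frac{\Omega_i(B\oplus\mathbb Rv)}{\Omega_i(B)}=c(v;Y\oplus B,N_i),\qquad\frac{\Omega_i(B\cap b^\perp)}{\Omega_i(B)}=\|P_{(Y\oplus B)\cap N_i^\perp}\,b\|^2\tag{5}$$
for unit vectors $v\in V\cap B^\perp$ and $b\in B$.

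**Claim.** If $\dim B\ge m+1$ and $\Psi(B)$ is finite, then some hyperplane $B'$ of $B$ satisfies $\Psi(B')\ge\Psi(B)-(\eta+4r/m)I$.

By hypothesis, each $v\in V$ has a least-norm correction $y_i(v)\in Y$ with $v+y_i(v)\perp N_i'$. The map $\Lambda_iv=v+y_i(v)$ is linear. The subspace $U_i=\{v\in B:\Lambda_iv\perp N_i\}$ has codimension at most $r$ in $B$.

Let $\zeta$ be a standard Gaussian vector in $B$. Put $b=\zeta/\|\zeta\|$ and $\zeta_i=P_{U_i}\zeta$. The vector $\Lambda_i\zeta_i$ lies in $(Y\oplus B)\cap N_i^\perp$, and its inner product with $\zeta$ is $\|\zeta_i\|^2$. So (5) yields
$$\ln\frac{\Omega_i(B)}{\Omega_i(B\cap b^\perp)}\le2\ln\frac{\|\zeta\|^2}{\|\zeta_i\|^2}+\ln\frac{\|\Lambda_i\zeta_i\|^2}{\|\zeta\|^2}.\tag{6}$$

For the first term, $\zeta-\zeta_i$ and $\zeta_i$ are independent, and $\mathbb E[1/\chi^2_l]=1/(l-2)$. Hence
$$\mathbb E\ln\frac{\|\zeta\|^2}{\|\zeta_i\|^2}\le\mathbb E\frac{\|\zeta-\zeta_i\|^2}{\|\zeta_i\|^2}\le\frac r{m-r-1}\le\frac{2r}m .$$

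For the second term, the singular values of $\Lambda_iP_{U_i}$ on $B$ are at most the corresponding singular values of $\Lambda_i$ on $B$. By rotation invariance, $\mathbb E\ln\|\Lambda_i\zeta_i\|^2\le\mathbb E\ln\|\Lambda_i\zeta\|^2$. So this term has mean at most $\mathbb E\ln c(b;Y,N_i')$. Summing the expectation of (6) over $i$ proves the claim.

Starting from $V$ and applying the claim repeatedly, we see that the supremum $\Psi^\star$ of $\Psi$ over $m$-dimensional subspaces is finite. The function $e^\Psi$ is continuous, and the subspaces avoiding $a'$ are dense. We may therefore choose $B$ with $a'\notin B$ and $\Psi(B)\ge\Psi^\star-rI/m$.

For a unit vector $v\in V\cap B^\perp$, the claim gives $\Psi(B\oplus\mathbb Rv)\le\Psi^\star+(\eta+4r/m)I$. Subtract $\Psi(B)$ and use the first identity in (5). ∎

### 3.2 Proof of the Deterministic Bound

*Proof of Theorem 3.2.* By scaling, assume that $C=10/9$. If $I<8$ or $Q<2^{13}$, then $2^{-18}IQ\le I+n$, and Proposition 3.1 applies. Otherwise, choose $L\ge1$ with $2^L\le2^{-12}Q<2^{L+1}$. We answer $k=2^L-1$ rounds of $\lfloor I/8\rfloor$ calls each, which is at least $2^{-18}IQ$ calls.

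**Parameters.** Put
$$w=\lceil2^{L+4}/\kappa^2\rceil\le2^L,\qquad M=5120\,wL^2,\qquad\eta=\frac{5L}M=\frac1{1024\,wL}.$$
For $1\le t\le k$, let $\nu_t$ be the largest power of two dividing $t$. Set $t^-=t-\nu_t$, $r_t=L\nu_t$ and $m_t=Mr_t$. Since $\sum_t\nu_t=L2^{L-1}$ and $L\le\log_2n$,
$$\sum_{t=1}^km_t=2560\,wL^42^L\le2560\,(2^{-12}+2^{-20})\,n<n.\tag{7}$$
Fix a vector $a$ with $\|a\|=4/(9\kappa)$.

**Answers.** Initially, $S$ and all the $N_i$ are zero. At a call $(i,x)$, let $E_i=S\cap N_i^\perp$ and $p=P_{E_i}x$. Return the value $a^\top x+\|p\|$ and the slope $a+p/\|p\|$, or the slope $a$ if $p=0$. Then enlarge $N_i$ by the vector $x-p$.

This leaves $E_i$ unchanged, because $x-p\perp E_i$. Between rounds we enlarge $S$. So $E_i$ never shrinks, and it is always orthogonal to the final $N_i$. Consequently, every answer agrees with
$$f_i(x)=a^\top x+\operatorname{dist}(x,N_i),$$
where $N_i$ is the final subspace. These functions are convex and $C$-Lipschitz.

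**Enlargements.** After round $t$, we add to $S$ an orthogonal block $B_t$ of dimension $m_t$. Write $S_t=B_1\oplus\dots\oplus B_t$ and $V_t=S_t^\perp$, and let $N_{i,t}$ denote $N_i$ after round $t$. Set $Y_0=\{0\}$ and $Y_t=Y_{t^-}\oplus B_t$. Let $\mathcal G_0$ contain all indices, and let $\mathcal G_t$ contain those $i\in\mathcal G_{t^-}$ that were called at most $r_t$ times in rounds $t^-+1,\dots,t$.

Let $\ell(t)\le L$ be the number of ones in the binary expansion of $t$. Then $Y_t$ consists of $\ell(t)$ blocks. Each passage from $\mathcal G_{t^-}$ to $\mathcal G_t$ removes at most $I/(8L)$ indices, so $|\mathcal G_t|\ge7I/8$.

We choose the blocks so that $a\notin S_t$ and
$$\sum_{i\in\mathcal G_t}\ln c(v;Y_t,N_{i,t})\le\frac{5\ell(t)}M\,I\le\eta I\quad\text{for all unit }v\in V_t.\tag{8}$$
This holds for $t=0$. For $t\ge1$, apply Lemma 3.3 with
$$Y=Y_{t^-},\quad V=V_{t-1},\quad\mathcal G=\mathcal G_t,\quad N_i'=N_{i,t^-},\quad N_i=N_{i,t},\quad a'=P_{V_{t-1}}a,$$
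and with $r=r_t$ and $m=m_t$. Its hypothesis follows from (8) at time $t^-$, since $V_{t-1}\subseteq V_{t^-}$. Its dimension condition follows from (7). As $\ell(t)=\ell(t^-)+1$, its conclusion is (8).

All returned slopes lie in $a+S_k$. Every cut therefore decreases strictly along the nonzero vector $-P_{V_k}a$, and so $\underline f=-\infty$.

**Growth of $f$.** It remains to show that the instance belongs to $\mathcal F(I,n,\kappa)$. Append an empty round $k+1$ and the block $B_{k+1}=V_k$. Fix $x\ne0$ and write $x_t=P_{B_t}x$. Let $W$ index the $w$ largest of the $2^L$ numbers $\|x_t\|$, and put $\omega^2=\sum_{t\in W}\|x_t\|^2$. Then
$$\omega\ge\sqrt{w/2^L}\,\|x\|\ge4\|x\|/\kappa.$$

For $t\in W$ with $x_t\neq0$, call $i$ *good for $t$* if

- $i\in\mathcal G_{t-1}$,
- $i$ is not called in round $t$, and
- $\ln c(x_t/\|x_t\|;Y_{t-1},N_{i,t-1})\le8\eta$.

Since $x_t\in V_{t-1}$, inequality (8) shows that at least $5I/8$ indices are good for $t$. For each of them, there is $y_{it}\in Y_{t-1}$ with
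$$\|y_{it}\|^2\le(e^{8\eta}-1)\|x_t\|^2\le16\eta\|x_t\|^2,\qquad x_t+y_{it}\perp N_{i,t-1}=N_{i,t}.$$
The vector $x_t+y_{it}$ belongs to $E_i$ once $B_t$ has been added. It is therefore orthogonal to the final $N_i$.

Let $W_i$ be the set of $t\in W$ for which $i$ is good. Put
$$y_i=\sum_{t\in W_i}y_{it},\qquad d_i=y_i+\sum_{t\in W_i}x_t\in N_i^\perp.$$
By Cauchy–Schwarz, $\|y_i\|\le4\sqrt{\eta w}\,\omega=\omega/(8\sqrt L)$. Hence $\|d_i\|\le9\omega/8$.

The vector $y_i$ is supported on at most $wL$ blocks. By the choice of $W$, the part of $x$ in those blocks has norm at most $\sqrt L\,\omega$. Thus $|y_i^\top x|\le\omega^2/8$, and
$$\frac1I\sum_i\operatorname{dist}(x,N_i)\ge\frac8{9\omega}\cdot\frac1I\sum_id_i^\top x\ge\frac8{9\omega}\Big(\frac58-\frac18\Big)\omega^2\ge\frac{16}{9\kappa}\|x\|.$$
It follows that $f(x)\ge\frac{12}{9\kappa}\|x\|\ge(C/\kappa)\|x\|$, while $f(0)=0$. ∎

**Corollary 3.4.** *Let $\max\{4,\sqrt n/(\log_2n)^2\}\le\kappa\le\sqrt{n/\log_2n}$. On $\mathcal F(I,n,\kappa)$, the optimal worst-case number of calls needed to trigger the PSVD at a given level $\bar f<f^\star$ is $\Theta(I+n)$ in expectation for randomized methods. For deterministic methods, it lies between $\Omega(In/\log^4n)$ and $O(In)$.*

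*Proof.* Evaluate $f(0)$ and take $\varsigma=(f(0)-\bar f)/2$. Only the deterministic upper bound remains to be shown.

Run Algorithm 2.1 with $f$ as a single component, so that each evaluation costs $I$ calls. Steps 1, 3 and 4 are then deterministic. In Step 2, take $\xi$ to be a unit eigenvector for the smallest eigenvalue of $H$. By (3) and convexity, a failed trial in a centered attempt has $\|u\|<1$. This gives $H\succeq q^2\mathrm{Id}$, which is all that Lemma 2.4 needs. The total cost is $O(I(n+\kappa^2\ln2\kappa))=O(In)$. ∎

## 4 Applications

### 4.1 Lagrangian Duals of Separable Integer Programs

Consider maximizing $\frac1I\sum_iJ_i(y_i)$ over $y_i$ in finite sets $\mathcal Y_i$, subject to $n$ coupling equations $\sum_iG_i(y_i)=0$. Suppose that $\|G_i\|\le C$ and that $0$ is interior to $\sum_i\operatorname{conv}G_i(\mathcal Y_i)$. The dual is problem (1) with
$$f_i(x)=\max_{y\in\mathcal Y_i}\{J_i(y)+x^\top G_i(y)\},$$
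and Assumption 1.1 holds. A call is one subproblem solve.

By Theorem 2.3 and Lemma 2.1, an expected $O(I+n+\kappa^2\ln2\kappa)$ solves produce a solution of the convexified program with three properties:

- it satisfies the coupling equations exactly;
- its objective value is at least $f^\star-\varsigma$;
- all but at most $n$ blocks use a single point of $\mathcal Y_i$.

When $n+\kappa^2\ln2\kappa=O(I)$, this is a bounded number of solves per block on average. In contrast with [10], no constraint violation remains.

### 4.2 $L_1$ Approximation Problems

In [1, Section 4.1], the components are $f_i(x)=|A_ix|$, where the entries of the rows $A_i$ are independent and uniform on $[-1,1]$. Here we may take $C=\sqrt n$. There are constants $c_0,c_1>0$ such that, for $I\ge c_0n$, the inequality $\frac1I\|Ax\|_1\ge c_1\|x\|$ holds for all $x$ with high probability [19].

So $\kappa=O(\sqrt n)$, and this remains true after a small linear term is added. By Corollary 2.7, each halving of the gap costs $O(I+n\ln n)$ calls in expectation. For almost every such linear term, Proposition 3.1 shows that exact subgradients need $I(n+1)$ calls for each level adjustment.

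## 5 Conclusions

Stale subgradients reduce the cost of triggering the PSVD on well-conditioned sums from order $In$ to order $I+n$, which is the size of a generic certificate. This saving depends on randomization. For $\kappa$ near $\sqrt n$, no deterministic rule, cyclic or adaptive, improves on full subgradients in the worst case by more than logarithmic factors.

The results have limitations. They count calls in exact arithmetic, and the deterministic lower bound relies on exact infeasibility over $\mathbb R^n$. It does not apply if a known bounded region is added to the detector. The probes lie polynomially far from the center, the constants are not optimized, and we report no experiments.

Two ranges remain open. For constant $\kappa\ge4$, the deterministic complexity lies between $I\sqrt n/\log^2n$ and $In$, up to constants. When $\kappa^2\ln\kappa$ is much larger than $I+n$, we do not claim that Theorem 2.3 is optimal.

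## References

1. A. Liu, M. A. Bragin, X. Chen, X. Guan. Accelerating level-value adjustment for the Polyak stepsize. arXiv:2311.18255.
2. B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.
3. J.-L. Goffin, K. C. Kiwiel. Convergence of a simple subgradient level method. *Math. Program.* 85, 1999.
4. M. A. Bragin, E. L. Tucker. Surrogate "level-based" Lagrangian relaxation for mixed-integer linear programming. *Sci. Rep.* 12, 2022.
5. C. Ouyang, Y. Xiong, J. Xu, K. You, Y. Shi. Adaptive Polyak stepsize with level-value adjustment for distributed optimization. arXiv:2603.09097.
6. A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.
7. E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448.
8. D. Dadush, L. A. Végh, G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820.
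9. B. Dubois-Taine, A. d'Aspremont. Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints. arXiv:2406.18282.
10. B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, F. Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637.
11. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
12. R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 1969.
13. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
14. S. Agrawal, N. R. Devanur. Fast algorithms for online stochastic convex programming. *SODA*, 2015.
15. S. Lacoste-Julien, M. Jaggi, M. Schmidt, P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. *ICML*, 2013.
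16. A. Beck, M. Teboulle. A conditional gradient method with linear rate of convergence for solving convex linear systems. *Math. Methods Oper. Res.* 59, 2004.
17. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.
18. P. M. Fenwick. A new data structure for cumulative frequency tables. *Softw. Pract. Exp.* 24, 1994.
19. A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, R. Vershynin. Euclidean embeddings in spaces of finite volume ratio via random matrices. *J. Reine Angew. Math.* 589, 2005.
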